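# Inverse Learning of Altruism with Unknown Costs: The Closed-Loop Limit of Mixed-Individual Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regulator who wants to measure the altruism of a population rarely knows the harm that its members cause one another. In a mixed-individual mean field game (MI-MFG), the two quantities cannot be separated. We show that they can be separated in the underlying game, in which $N$ agents observe one another and each gives weight $\theta$ to the costs of the others. For $0<\theta<1$, the Nash equilibrium of this game does not in general converge to the MI-MFG. Its limit solves a different master equation, and convergence holds at rate $1/N$ on every horizon on which that equation has an analytic solution. The new equation contains a crowding-out term that reveals $\theta$. For unknown nonlinear costs of the commons type, and for general costs under a nondegeneracy condition, we determine exactly when altruism is identifiable. In the linear-quadratic case, we recover it from a single play without knowing any cost coefficient.

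## I. Introduction

Mean field games [2], [3] describe large populations of selfish agents, and mean field control describes populations that cooperate fully. MI-MFGs [4], [5] connect the two through an altruism level $\theta=1-\lambda\in[0,1]$. Cao, Dayanıklı and Shi [1] asked whether a regulator can learn this level from equilibrium behavior. They showed that she can in a scalar linear-quadratic (LQ) model whose interaction coefficient $c_\mu$ is known, and they left identifiability in general models open.

Knowledge of $c_\mu$ is essential there, because behavior depends on $(\theta,c_\mu)$ only through $\theta c_\mu$. Agents who care little about a large harm act like agents who care greatly about a small one. Proposition 1 below shows that the same confounding occurs for all costs.

We therefore return to the $N$-agent game, with altruism understood as concern for the costs of others. One agent moves the empirical distribution by $O(1/N)$, and each opponent responds by $O(1/N)$. A selfish agent can neglect this response. An altruist adds up its effect on $N$ people and obtains a term of order one. This term vanishes at $\theta=0$ and, by the envelope theorem, at $\theta=1$. It is absent from the MI-MFG, and it is what makes altruism identifiable.

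For selfish agents, closed-loop equilibria converge to the usual mean field game [6], [7], although singular interactions can separate the open-loop and closed-loop limits [8]. The approximation theorem of [5] concerns a different finite game, in which an agent's cost depends on her own law. That feedback aggravates free riding is known from LQ public good games [9], and Euler equations containing derivatives of the equilibrium policy appear in [10]. Inverse problems for mean field games without altruism are studied in [11]–[13]. For small groups, [14] separates altruism from rewards by observing an agent in different groups. We are not aware of an earlier derivation of the limit below, or of a nonparametric identification of altruism in a mean field model.

This paper makes three contributions. First, we find the limit of the altruistic game and prove uniqueness and convergence of its Nash equilibrium (Theorem 1). Second, we characterize identifiability of $\theta$ in two infinite-dimensional classes of unknown costs, with no intervention by the regulator (Theorems 2 and 3). Third, for the costs of [1], we give an estimator that needs no cost coefficient (Theorem 4), and we compute the bias of the MI-MFG estimator on closed-loop data.

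Section II presents the model. Section III proves the limit and identifiability theorems. Section IV gives the LQ learning algorithm, and Section V concludes.

## II. Model

### A. The Altruistic $N$-Agent Game

Fix $T,\sigma>0$ and $\theta\in[0,1]$, and put $\lambda=1-\theta$. The states lie in the torus $\mathbb T^d$ and satisfy
$$dX^i_t=\alpha^i_t\,dt+\sigma\,dW^i_t,$$
with independent Brownian motions and i.i.d. initial states of law $\mu_0$. A strategy is a bounded progressively measurable function of the paths of all $N$ states. Each profile of strategies defines a unique law by Girsanov's theorem.

For $\mathbf x=(x_1,\dots,x_N)$, write $m^N_{\mathbf x}=\frac1N\sum_j\delta_{x_j}$, $f^i(\mathbf x)=f(x_i,m^N_{\mathbf x})$ and $g^i(\mathbf x)=g(x_i,m^N_{\mathbf x})$. The material cost of agent $i$ and the objective she minimizes are
$$C_i=\mathbb E\Big[\int_0^T\Big(\tfrac12|\alpha^i_t|^2+f^i(\mathbf X_t)\Big)dt+g^i(\mathbf X_T)\Big],\qquad J_i=C_i+\theta\sum_{j\ne i}C_j. \tag{1}$$
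A common rescaling of costs does not affect behavior, so the labor cost coefficient is normalized to one.

**Definition 1.** A profile is a *closed-loop Nash equilibrium* if no agent $i$ can lower $J_i$ by changing only her own strategy.

### B. Two Mean Field Descriptions

We write $\frac{\delta U}{\delta m}$ for the flat derivative and $D_mU(m,y)=D_y\frac{\delta U}{\delta m}(m,y)$, as in [6]. The marginal effect of an agent at $x$ on everyone else is
$$\mathcal EU(x,m)=\int D_mU(y,m,x)\,m(dy),\qquad\text{so that}\qquad D_m\!\int U\,dm=D_xU+\mathcal EU .$$

In the MI-MFG, an agent evaluates her cost at $\lambda m_t+\theta\,\mathrm{Law}(X_t)$. For $g=0$ its forward-backward system is (compare [1, Theorem 1])
$$\begin{aligned}-\partial_tu&=\tfrac{\sigma^2}2\Delta u-\tfrac12|Du|^2+\tilde f(x,m_t),& u_T&=0,\\ \partial_tm&=\tfrac{\sigma^2}2\Delta m+\operatorname{div}(mDu),& m_0&=\mu_0,\end{aligned}\tag{2}$$
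where $\tilde f(x,m)=f(x,m)+\theta\int\frac{\delta f}{\delta m}(y,m,x)\,m(dy)$. This is also the system obtained by expanding (1) to first order in agent $i$'s contribution to $m^N$, when her opponents do not react to her. Its controls and flows depend on $(\theta,f)$ only through
$$B:=D_x\tilde f=D_xf+\theta\,\mathcal Ef .$$

To describe opponents who do react, let $\tau=T-t$ be the remaining time. For a vector field $a(\tau,x,m)$, set
$$\mathcal L_aU=\tfrac{\sigma^2}2\Delta_xU+a\cdot D_xU+\int\Big[\tfrac{\sigma^2}2\operatorname{div}_yD_mU+a(\tau,y,m)\cdot D_mU\Big](x,m,y)\,m(dy).$$
The *altruistic master equation* is
$$\partial_\tau V=\mathcal L_aV+\tfrac12|a|^2+f,\qquad a=-D_xV-\theta\,\mathcal EV,\qquad V|_{\tau=0}=g. \tag{3}$$
Here $V$ is the material cost-to-go, and we call $a$ the *feedback*. The population flow solves
$$\partial_tm_t=\tfrac{\sigma^2}2\Delta m_t-\operatorname{div}\big(m_t\,a(T-t,\cdot,m_t)\big),\qquad m_0=\mu_0. \tag{4}$$

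### C. The Regulator's Problem

For the inverse problem we take $g=0$ and $f$ independent of time, as in [1]. The regulator knows $\sigma$ and observes the feedback. She knows neither $\theta$ nor $f$.

It is equivalent to observe only the population flows, from all starting times and initial laws. Indeed, $a$ is a gradient in $x$, and $m_t$ has a positive density after the start, so (4) determines $a$ along each flow.

**Proposition 1 (The MI-MFG does not identify altruism).** *For every smooth $f$, every $\theta$ and every $\theta'\in[0,1)$, there is a cost $f'$ such that $(\theta,f)$ and $(\theta',f')$ give the same controls and flows in (2), for all horizons and initial laws.*

*Proof.* Take $f'=(\tilde f-\int\tilde f\,dm)/(1-\theta')$. Since $\int f'dm=0$, we have $\mathcal Ef'=-D_xf'$. Hence $B'=(1-\theta')D_xf'=B$. ∎

We say that $f$ is a *commons cost* if $f(x,m)=f_0(x)+F(m)$. The cost in [1] has this form. Restricting to such costs does not remove the confounding, since (2) then depends only on $f_0$ and $\theta F$.

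## III. Method and Results

### A. Analysis of the Closed-Loop Limit

Let $U$ be a function of $\tau\in[0,T]$, of finitely many points of $\mathbb T^d$, and possibly of $m$. An *elementary derivative* of $U$ is either a scalar partial derivative in one of the points, or a component of $D_mU$, viewed as a function of one more point. Let $DU$ be the list of all elementary derivatives. Define
$$S_0(U)=\sup|U|,\qquad S_{n+1}(U)=S_n(DU),\qquad |U|_\rho=\sum_{n\ge0}\frac{\rho^n}{n!}S_n(U).$$
Suprema include $\tau$, and norms of lists and vectors are sums over their components. We call $U$ *analytic* if all its iterated elementary derivatives are continuous and $|U|_\rho<\infty$ for some $\rho>0$. By Faà di Bruno's formula, this class contains $\Phi(x,\int\phi(x,y)m(dy))$ for all real-analytic $\Phi$ and vector-valued real-analytic $\phi$.

As in abstract Cauchy–Kovalevskaya theory [15], we let the radius shrink with time. Given $L\ge\kappa>0$, put $\omega_n=L+\kappa n$ and
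$$\langle U\rangle_n=\frac{\rho^n}{n!}S_n(e^{-\omega_n\tau}U),\qquad \|U\|=\sum_n\langle U\rangle_n,\qquad \|U\|_-=\sum_n\frac{\langle U\rangle_n}{\omega_n}.$$
We use three properties of these norms.

- **(N1)** $S_n$ does not increase when two points are identified, when a point is integrated against $m$, or when $m=m^N_{\mathbf x}$ is substituted and the points are chosen among $x_1,\dots,x_N$.
- **(N2)** $|UU'|_\rho\le|U|_\rho|U'|_\rho$, $\ \|UU'\|\le|U|_\rho\|U'\|$, and $\|UU'\|\le e^{LT}\|U\|\|U'\|$.
- **(N3)** $\|U\|_-\le\|U\|/L$ and $\|DU\|_-\le\Lambda\|U\|$, where $\Lambda=e^{\kappa T}/(\kappa\rho)$ does not depend on $L$.

Property (N1) follows by induction on $n$ from the chain rule, the formula for $D_m\int U\,dm$, and $D_{x_j}[U(m^N_{\mathbf x})]=\frac1ND_mU(m^N_{\mathbf x},x_j)$. Property (N2) is Leibniz's rule. Property (N3) follows from $\langle DU\rangle_n\le(n+1)e^{\kappa T}\rho^{-1}\langle U\rangle_{n+1}$. Also, $|DU|_{\rho'}\le C|U|_\rho$ for $\rho'<\rho$. All these operations therefore preserve analyticity, and analytic solutions of (3) are smooth in $\tau$.

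We also use a standard consequence of the contraction principle. If $Q$ is bilinear with norm at most $c$ on a Banach space and $4c\|y\|<1$, then $z=y+Q(z,z)$ has a solution with $\|z\|\le2\|y\|$.

**Proposition 2 (Existence).** *Let $f,g$ be analytic, with $45\,T(|Dg|_\rho+T|Df|_\rho)\le\rho$. Then (3) has an analytic solution on $[0,T]$ for every $\theta\in[0,1]$.*

This covers arbitrary analytic costs on short horizons, and small costs on any given horizon.

*Proof.* Let $\mathsf P_s$ average over independent $\mathcal N(0,\sigma^2sI)$ shifts of the points and convolve $m$ with the same Gaussian. This semigroup contracts the supremum norm and commutes with elementary derivatives. On functions of $(x,m)$ its generator is $\mathcal L_0$. With $a[V]=-D_xV-\theta\mathcal EV$, equation (3) becomes
$$V=\mathsf P_\tau g+\int_0^\tau\mathsf P_{\tau-r}\big(f+Q(V,V)(r)\big)dr,$$
where
$$Q(V,V')=a[V]\cdot D_xV'+\int a[V]\cdot D_mV'\,dm+\tfrac12a[V]\cdot a[V'].$$

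Take $L=\kappa=1/T$. By (N1) and (N2), $\|a[V]\|\le\|DV\|$ and $\|Q(V,V')\|\le\frac32e\|DV\|\|DV'\|$. Integrating the exponential weights gives
$$\Big\|D\int_0^\tau\mathsf P_{\tau-r}\eta(r)\,dr\Big\|\le\|D\eta\|_-\le\frac{eT}\rho\|\eta\|.$$
Work modulo functions of $\tau$, with the norm $\|DV\|$. The data term has norm at most $|Dg|_\rho+T|Df|_\rho$, and the bilinear term has norm at most $3e^2T/(2\rho)$. Since $6e^2<45$, there is a fixed point. The integral equation then defines $V$ itself, and $|DV|_{\rho/e}\le e\|DV\|<\infty$. ∎

The next estimate is independent of the dimension of the torus on which it is posed.

**Lemma 1.** *Let $b=(b^k)$ be a vector field with $|b^k|_{2\rho}\le M$ for every $k$, and $\sum_k\sup|\partial_lb^k|\le M$ for every $l$. Let $\kappa=2M/\rho$. Suppose that $\|\phi\|<\infty$, $\phi(0)=0$ and, for some coordinate $l$,*
$$\partial_\tau\phi=\tfrac{\sigma^2}2\Delta\phi+b\cdot D\phi+h+\partial_l\eta .$$
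*Then $\|\phi\|\le2\|h\|_-+C_0L^{-1/2}\|\eta\|$, where $C_0=2\sqrt\pi(1+MT)/\sigma$.*

*Proof.* The evolution operator of the homogeneous equation from time $\tau-s$ to time $\tau$ is $\psi\mapsto\mathbb E\psi(Y_s)$, where $dY_r=b(\tau-r,Y_r)dr+\sigma dW_r$. It contracts the supremum norm.

Apply Girsanov's theorem to the shifted path $Y_r+\epsilon(r/s)e_l$ and differentiate at $\epsilon=0$. This gives the integration by parts formula of Driver [16], in the form used in [17]:
$$\mathbb E\,\partial_l\psi(Y_s)=\frac1{\sigma s}\,\mathbb E\Big[\psi(Y_s)\int_0^s\big(e_l-r\,\partial_lb(\tau-r,Y_r)\big)\cdot dW_r\Big].$$
By Itô's isometry, the right side is at most $(1+MT)\sigma^{-1}s^{-1/2}\sup|\psi|$ in absolute value.

Now differentiate the equation $n$ times and use Duhamel's formula. A commutator term with $r\ge1$ derivatives on $b$ has $n-r+1\le n$ derivatives on $\phi$. Using $\rho^rS_r(b^k)/r!\le M2^{-r}$ and $\int_0^\infty s^{-1/2}e^{-Ls}ds=\sqrt{\pi/L}$, we obtain
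$$\langle\phi\rangle_n\le\frac{\langle h\rangle_n}{\omega_n}+\frac M\rho\sum_{r=1}^n2^{-r}\,\frac{n-r+1}{\omega_n}\langle\phi\rangle_{n-r+1}+\frac{C_0}{2\sqrt L}\langle\eta\rangle_n .$$
After summation over $n$, the middle term is at most $M\|\phi\|/(\kappa\rho)=\|\phi\|/2$, and it can be absorbed. ∎

**Theorem 1 (Closed-loop limit).** *Let $f,g$ be analytic, and let $T$ be any horizon on which (3) has an analytic solution. There are $C$ and $N_0$ such that, for $N\ge N_0$, the game (1) has exactly one closed-loop Nash equilibrium, up to null sets. It has the form $\alpha^i_t=a^i(T-t,\mathbf X_t)$, and*
$$\sup_{i,\tau,\mathbf x}\big|a^i(\tau,\mathbf x)-a(\tau,x_i,m^N_{\mathbf x})\big|\le C/N. \tag{5}$$
*In particular, the feedback of an analytic solution is unique, and the empirical flow converges in probability to the solution of (4).*

*Proof.* Write $D_j=D_{x_j}$. For a family $v=(v^1,\dots,v^N)$, let
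$$A^iv=-\lambda D_iv^i-\theta\sum_jD_iv^j.$$
We first solve the Nash system
$$\partial_\tau v^i=\tfrac{\sigma^2}2\Delta v^i+\sum_jA^jv\cdot D_jv^i+\tfrac12|A^iv|^2+f^i,\qquad v^i(0)=g^i. \tag{6}$$
All families in Steps 1–3 are exchangeable, meaning equivariant under relabeling of the agents. For such a family, exchanging $i$ and $j$ gives, in each of our norms,
$$\sum_j\|D_i\phi^j\|=\sum_j\|D_j\phi^i\|=\|D\phi^i\|. \tag{7}$$
In particular, $\|A^iv\|\le\|Dv^1\|$.

**Step 1: An approximate solution.** Following [6], put $\bar v^i=V(\tau,x_i,m^N_{\mathbf x})$. Let $\zeta(x,m)=D_mV(x,m,x)$. The chain rule gives
$$\bar a^i:=A^i\bar v=\big(a-\tfrac\lambda N\zeta\big)(x_i,m^N_{\mathbf x}).$$
Let $R^i$ be the right side of (6) at $\bar v$, minus $\partial_\tau\bar v^i$. By (3), $NR^i$ is the value at $(x_i,m^N_{\mathbf x})$ of
$$\begin{aligned}&\sigma^2\operatorname{div}_xD_mV(x,m,y)\big|_{y=x}+\tfrac{\sigma^2}2\int\operatorname{tr}D^2_mV(x,m,y,y)\,m(dy)\\&\quad-\lambda\zeta\cdot(D_xV+a)-\lambda\int\zeta(y,m)\cdot D_mV(x,m,y)\,m(dy)+\tfrac{\lambda^2}{2N}|\zeta|^2 .\end{aligned}$$
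Choose $\rho$ with $|V|_{3\rho}<\infty$. Then $|R^1|_\rho\le C/N$ by (N1) and (N2).

Set $c^{ij}=D_j\bar v^i+\delta_{ij}\bar a^i$ and $c^j=\sum_ic^{ij}$. The family $v=\bar v+u$ solves (6) if and only if
$$\partial_\tau u^i=\tfrac{\sigma^2}2\Delta u^i+\sum_j\bar a^j\cdot D_ju^i+\sum_jc^{ij}\cdot A^ju+h^i,\qquad u^i(0)=0, \tag{8}$$
with
$$h^i=R^i+Q^i(u,u),\qquad Q^i(u,u')=\sum_jA^ju\cdot D_ju'^{\,i}+\tfrac12A^iu\cdot A^iu'.$$
By (N1) and (7), there is $M>0$ independent of $N$ such that
$$|\bar a^i|_{2\rho}+|D\bar a^i|_{2\rho}+\sum_j\big(|c^{ij}|_{2\rho}+|Dc^{ij}|_{2\rho}\big)\le M.$$
The same bound holds with $c^{ji}$ in place of $c^{ij}$. By (7), Lemma 1 applies to both drifts $(\bar a^j)_j$ and $(\bar a^j-\theta c^j)_j$. Fix $\kappa=2M/\rho$, which also fixes $\Lambda$.

**Step 2: A linear estimate uniform in $N$.** We claim that there are $L$ and $C$, independent of $N$, such that for every given $h$ with $\|h^1\|<\infty$, the solution of (8) satisfies
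$$\|Du^1\|\le C\|h^1\|. \tag{9}$$

First we check that a solution of finite norm exists. For fixed $N$, the heat kernel gives
$$\Big\|D\int_0^\tau e^{(\tau-r)\sigma^2\Delta/2}\eta(r)\,dr\Big\|\le C_NL^{-1/2}\|\eta\|.$$
The first-order terms in (8) have norm at most $2M\|Du^1\|$. Hence the integral form of (8) is a contraction for some large $L$ depending on $N$. Different values of $L$ give equivalent norms, so $\|Du^1\|<\infty$ for every $L$.

For the uniform bound, introduce the total $w=\sum_iu^i$ and the numbers
$$\mathsf x=\|D_1u^1\|,\qquad\mathsf y=\|D_1w\|,\qquad\mathsf z=\|Du^1\|.$$
Summing (8) over $i$ turns part of the coupling into a transport term:
$$\partial_\tau w=\tfrac{\sigma^2}2\Delta w+\sum_j(\bar a^j-\theta c^j)\cdot D_jw-\lambda\sum_jc^j\cdot D_ju^j+\sum_jh^j .$$
Differentiate this equation in $x_1$ and apply Lemma 1 with $\eta=0$. Use (7) for the families $(\bar a^j-\theta c^j)$, $(c^j\cdot D_ju^j)$ and $(h^j)$, and then (N2) and (N3). This gives
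$$\mathsf y\le\tfrac{2M}L\mathsf y+2\Lambda M\mathsf x+2\Lambda\|h^1\|. \tag{10}$$

Next, the coupling $\eta^1=\sum_jc^{1j}\cdot A^ju$ satisfies $\|\eta^1\|\le M(\mathsf x+\mathsf y)$. Each derivative $\partial_lu^1$ solves a scalar equation with drift $\bar a$ and source
$$\sum_j\partial_l\bar a^j\cdot D_ju^1+\partial_l\eta^1+\partial_lh^1.$$
Apply Lemma 1 with this entire source in the role of $h$, and sum over all coordinates $l$:
$$\mathsf z\le\tfrac{2M}L\mathsf z+2\Lambda M(\mathsf x+\mathsf y)+2\Lambda\|h^1\|. \tag{11}$$
Apply it again with $\eta=\eta^1$, and sum only over the $d$ coordinates of $x_1$:
$$\mathsf x\le\tfrac{2M}L\mathsf z+\tfrac{dC_0M}{\sqrt L}(\mathsf x+\mathsf y)+2\Lambda\|h^1\|. \tag{12}$$

For $L\ge\max(4M,\kappa)$, inequalities (10) and (11) give $\mathsf y+\mathsf z\le C_1(\mathsf x+\|h^1\|)$, with $C_1$ independent of $L$ and $N$. Substitute this into (12). The coefficient of $\mathsf x$ on the right is $O(L^{-1/2})$, so it can be absorbed for a large $L$ independent of $N$. This proves (9).

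**Step 3: The nonlinear system.** By (N2) and (7),
$$\|Q^1(u,u')\|\le\tfrac32e^{LT}\|Du^1\|\|Du'^{\,1}\|.$$
Combine this with (9) and $\|R^1\|\le C/N$. For large $N$, the bilinear fixed point principle gives a smooth solution of (6) with $\|Du^1\|\le C/N$. The feedbacks $a^i=A^iv$ then satisfy (5).

**Step 4: Verification and uniqueness.** Let $\alpha$ be any profile, and let $Y^j_t$ be agent $j$'s conditional expected material cost after time $t$. Martingale representation gives square-integrable $Z^{jk}$ with
$$dY^j_t=-\big(\tfrac12|\alpha^j_t|^2+f^j\big)dt+\sigma\sum_kZ^{jk}_t\cdot dW^k_t .$$
Put $\hat\alpha^i=-Z^{ii}-\theta\sum_{j\ne i}Z^{ji}$. If agent $i$ deviates to $\beta$, Girsanov's theorem yields
$$J_i(\beta,\alpha^{-i})-J_i(\alpha)=\tfrac12\,\mathbb E^{\beta,\alpha^{-i}}\!\int_0^T\big(|\beta_t-\hat\alpha^i_t|^2-|\alpha^i_t-\hat\alpha^i_t|^2\big)dt.$$
The stochastic integrals have mean zero because the Girsanov density has all moments.

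It follows that $\alpha$ is an equilibrium if and only if $\alpha=\hat\alpha$ almost everywhere. For necessity, take $\beta=\hat\alpha^i$ on $\{|\hat\alpha^i|\le n\}$ and $\beta=\alpha^i$ elsewhere. For the profile $(a^i)$, Itô's formula gives $Z^{jk}=D_kv^j$, so this profile is an equilibrium.

Let $\alpha$ be any equilibrium. The process $\tilde Y^j_t=Y^j_t-v^j(T-t,\mathbf X_t)$ vanishes at $T$ and has drift
$$-\tfrac12\big(|\alpha^j|^2-|a^j|^2\big)-\sum_k(\alpha^k-a^k)\cdot D_kv^j .$$
Since $\alpha=\hat\alpha$ is bounded, this drift is bounded by a constant times $|Z-Dv|$. Itô's formula for $e^{ct}|\tilde Y_t|^2$, with $c$ large, gives $Z=Dv$. Hence $\alpha^i=a^i$.

Finally, the pairs $(x_1,m^N_{\mathbf x})$ become dense as $N\to\infty$, so (5) determines $a$. Since $a$ is Lipschitz in $x$ and in the 1-Wasserstein distance, (5) and the usual coupling [18] give convergence to (4). ∎

**Remark III.1 (The role of analyticity).** Unlike the usual master equation, (3) can be linearly ill-posed in $C^\infty$. On $\mathbb R^2$, let $\bar x$ be the mean of $m$, put $y=\bar x_2$, and take $f=-\lambda^2y^2/2$. For $V=\pi(\tau,y)(x_1-\bar x_1)+h(\tau,y)$, where subscripts now denote coordinates, (3) becomes
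$$\partial_\tau\pi=-\theta\,\partial_yh\,\partial_y\pi,\qquad \partial_\tau h=-\theta\big(1-\tfrac\theta2\big)(\partial_yh)^2+\tfrac{\lambda^2}2(\pi^2-y^2).$$
Linearizing at the solution $(\pi,h)=(y,0)$ gives $\partial_\tau^2h=-\theta\lambda^2y\,\partial_yh$. On $y>0$, the mode $y^{ik}$ grows like $\exp(\lambda\tau\sqrt{\theta|k|/2})$. For $0<\theta<1$, this is faster than any power of $k$.

### B. The Crowding-Out Term

From now on $g=0$. Write $\mathcal D=\partial_\tau-\mathcal L_a$. For vector fields $b$ and $\xi$, define
$$K_b\xi(x,m)=\int\sum_{c=1}^d\xi_c(y,m)\,D_mb_c(y,m,x)\,m(dy),\qquad \mathcal J\xi=\sum_{c=1}^d\xi_c\,D_xa_c .$$
Thus $K_a\xi$ is the reaction of the population to an agent at $x$, valued at the prices $\xi$. Note that $K_b\xi$ and $\mathcal EU$ are always gradients in $x$.

**Proposition 3 (Euler equation).** *Let $V$ be an analytic solution of (3), and let $q=\mathcal EV$. Then*
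$$\mathcal Da=-B-\theta\lambda K_aq,\qquad \mathcal Dq=\mathcal Jq+\lambda K_aq+\mathcal Ef. \tag{13}$$
*With $H=\theta\lambda\,\mathcal Ef$, it follows that*
$$a=-\tau B+O(\tau^2),\qquad \mathcal Da+B=\tau^2K_BH+O(\tau^3). \tag{14}$$
*In particular, the feedback determines both $B$ and $K_BH$.*

*Proof.* For functions $U(x,m)$ and $G(m)$, differentiation gives
$$\int\mathcal L_aU\,dm=\mathcal L_a\!\int U\,dm,\qquad D_x\mathcal L_aU=(\mathcal L_a+\mathcal J)D_xU,$$
$$D_m\mathcal L_aG=(\mathcal L_a+\mathcal J+K_a)D_mG.$$
The last identity uses the symmetry of $D_m^2G$. Put $\mathcal W=\int V\,dm$, $\mathcal F=\int f\,dm$, $p=D_xV$ and $P=D_m\mathcal W=p+q$. Equation (3) yields
$$\begin{aligned}\mathcal D\mathcal W&=\tfrac12\textstyle\int|a|^2dm+\mathcal F,\\ \mathcal Dp&=\mathcal J(p+a)+D_xf,\\ \mathcal DP&=(\mathcal J+K_a)(P+a)+D_m\mathcal F.\end{aligned}\tag{15}$$
We have $p+a=-\theta q$, $P+a=\lambda q$ and $D_m\mathcal F=D_xf+\mathcal Ef$. Taking the combinations $a=-\lambda p-\theta P$ and $q=P-p$ gives (13). Since $a=q=0$ at $\tau=0$, we get $a=-\tau B+O(\tau^2)$ and $q=\tau\mathcal Ef+O(\tau^2)$. This proves (14). ∎

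The control $\alpha=-Du$ of the MI-MFG satisfies $(\partial_t+\frac{\sigma^2}2\Delta+\alpha\cdot D)\alpha=B$. By (13), the closed-loop limit satisfies the same equation with right side $B+\theta\lambda K_aq$. The next lemma shows that, for commons costs, the leading part of this extra term vanishes only in trivial cases.

**Lemma 2 (Rigidity).** *Let $\Phi(m)$ be smooth on $\mathcal P(\mathbb T^d)$ and let $\xi=D_m\Phi$. If $K_\xi\xi\equiv0$, then $\xi$ does not depend on $m$, so $\Phi$ is affine.*

*Proof.* For a signed measure $\nu$ of mass zero, write $\partial_\nu=\int\frac{\delta}{\delta m}(\cdot)(y)\,\nu(dy)$. The hypothesis says that $\int\xi\cdot\partial_\nu\xi\,dm=0$ for all such $\nu$. Hence $G=\frac12\int|\xi|^2dm$ satisfies
$$\partial_\nu G=\tfrac12\int|\xi|^2d\nu,\qquad \partial_{\nu'}\partial_\nu G=\int\xi\cdot\partial_{\nu'}\xi\,d\nu .$$

Fix $m$, and let $\Gamma(\nu,\nu')=\partial_\nu\partial_{\nu'}\Phi(m)$. Then $\Gamma(\nu,\nu')=\int\psi_{\nu'}d\nu$ for a smooth function $\psi_{\nu'}$ with $D\psi_{\nu'}=\partial_{\nu'}\xi$. Let $\mathsf T_t$ be the flow of the gradient field $\xi(\cdot,m)$, and let $\nu_t$ be the image of $\nu$ under $\mathsf T_t$. Then
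$$\tfrac d{dt}\Gamma(\nu_t,\nu')=\partial_{\nu'}\partial_{\nu_t}G.$$
Both Hessians are symmetric, so $\Gamma(\nu_t,\nu'_{-t})$ is constant in $t$.

Take $\nu=\delta_{\mathsf T_sx}-\delta_x$. Along a gradient flow on a compact manifold, the velocity tends to zero. Hence $\operatorname{dist}(\mathsf T_{t+s}x,\mathsf T_tx)\to0$ as $t\to\infty$. The kernel of $\Gamma$ is Lipschitz and $\nu'_{-t}$ has constant total variation, so
$$\Gamma(\nu,\nu')=\lim_{t\to\infty}\Gamma(\nu_t,\nu'_{-t})=0.$$
Thus $\psi_{\nu'}$ is constant along orbits, which means that $\xi\cdot\partial_{\nu'}\xi=0$ pointwise.

Since $m$ was arbitrary, $|\xi(x,m)|$ does not depend on $m$. Neither does the zero set $Z$ of $\xi(\cdot,m)$. For $\nu'=m'-m$, with $m'$ a probability measure, it follows that $D\psi_{\nu'}=\partial_{\nu'}\xi=0$ on $Z$. Every orbit accumulates on $Z$, so every value of $\psi_{\nu'}$ is a critical value. By Sard's theorem and connectedness, $\psi_{\nu'}$ is constant. Therefore $\partial_{m'-m}\xi=0$ for all $m,m'$. ∎

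**Corollary 1 (The limit is not the MI-MFG).** *Let $f=f_0+F$ be an analytic commons cost with $F$ not affine, and let $0<\theta<1$. There is $\mu_0$ such that, for all small $T$, the limit of the Nash equilibrium flows is not the flow of any solution of (2).*

*Proof.* Here $K_BH=\theta^2\lambda K_\xi\xi$ with $\xi=D_mF$. By Lemma 2, $K_BH(\cdot,\mu_0)\not\equiv0$ for some $\mu_0$. For small $T$, Proposition 2 and Theorem 1 apply. By (14), $K_aq$ is nonzero along (4) near $t=0$, so the limiting control violates the equation satisfied by MI-MFG controls. Two gradient controls with the same flow coincide, which proves the claim. ∎

### C. Inverse Learning of Altruism with Unknown Costs

A pair $(\theta,f)$ is a *model* if $f$ is analytic and (3), with $g=0$, has an analytic solution on $[0,T]$. We begin with commons costs, where both $f_0$ and $F$ are unknown.

**Theorem 2 (Commons costs).** *Let $(\theta,f_0+F)$ be a model with feedback $a$.*

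1. *Suppose that $\theta>0$ and $F$ is not affine. Then every commons model with feedback $a$ has altruism level $\theta$. More precisely, put*
$$B=-\partial_\tau a|_{\tau=0},\qquad\Sigma=\tfrac12\partial_\tau^2(\mathcal Da)|_{\tau=0}.$$
*Then $\lambda=1-\theta$ is the only real number for which there is a smooth function $\psi(x)$ with*
$$\Sigma=\lambda K_BB-K_BD\psi. \tag{16}$$
2. *Otherwise $a$ does not depend on $m$, and every $\theta'\in[0,1]$ occurs in a commons model with feedback $a$.*

Thus altruism is identifiable exactly when agents respond to the population.

*Proof.* 1) For a commons cost, $H=\lambda(B-Df_0)$. By (14), equation (16) holds with $\psi=\lambda f_0$. Suppose it also holds for $(\lambda',\psi')$ with $\lambda'\ne\lambda$. Then $K_B\xi=0$ for
$$\xi=B-\frac{D(\psi-\psi')}{\lambda-\lambda'}=D_m\Big[\theta F+\int\Big(f_0-\frac{\psi-\psi'}{\lambda-\lambda'}\Big)dm\Big].$$
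Since $\xi-B$ does not depend on $m$, we have $K_\xi=K_B$. Lemma 2 shows that $\theta F$ is affine, which is a contradiction.

2) Write $\theta F=\int\phi\,dm$, and let $v(\tau,x)$ solve
$$\partial_\tau v=\tfrac{\sigma^2}2\Delta v-\tfrac12|Dv|^2+f_0+\phi,\qquad v(0)=0.$$
By the Cole–Hopf transform and linear parabolic regularity, $v$ is analytic. It solves (3) with cost $f_0+\phi$ for every $\theta'$. It remains to show that $a=-Dv$.

If $\theta=0$, then along any flow (4), $V$ solves the equation for $v$ with an added source depending only on time. Hence $D_xV=Dv$.

If $\theta>0$, let $w$ solve $\partial_\tau w=\frac{\sigma^2}2\Delta w-Dv\cdot Dw+\phi/\theta$ with $w(0)=0$. Then $v-\theta w+\int w\,dm$ is an analytic solution of (3) for $(\theta,f_0+F)$, with feedback $-Dv$. The feedback is unique by Theorem 1. ∎

We now drop the commons structure, both for the true cost and for its competitors.

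**Definition 2.** A feedback is *efficient* if it is the feedback of some model with $\theta=1$. It is *nondegenerate* if there is a measure $m_*$ such that $K_BD\psi(\cdot,m_*)\not\equiv0$ for every smooth nonconstant function $\psi(x)$.

Both properties depend only on observed behavior.

**Theorem 3 (General costs).** *Let $(\theta,f)$ be a model with nondegenerate feedback $a$.*

1. *If $a$ is not efficient, then every model $(\theta',f')$ with feedback $a$ has $\theta'=\theta$. If moreover $\theta>0$, then $f'-f$ is constant.*
2. *If $a$ is efficient, then every $\theta'\in[0,1]$ occurs in a model with feedback $a$.*

*Proof.* **Step 1: Injectivity.** We show that if $\xi(x,m)$ is analytic, is a gradient in $x$, and satisfies $K_B\xi\equiv0$, then $\xi\equiv0$.

Given $m$, choose random variables $X\sim m_*$ and $Y\in[-1,1]^d$ with $X+Y\sim m$. Let $m_\epsilon=\mathrm{Law}(X+\epsilon Y)$. The $n$-th derivative of $\epsilon\mapsto\xi(\cdot,m_\epsilon)$ is bounded by $S_n(\xi)$, so this map is real-analytic on $\mathbb R$.

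If the map is not identically zero, its first nonzero Taylor coefficient at $0$, say of order $n$, is a smooth gradient $D\psi$. Divide $K_B\xi(\cdot,m_\epsilon)=0$ by $\epsilon^n$ and let $\epsilon\to0$. We get $K_BD\psi(\cdot,m_*)=0$, contradicting nondegeneracy. Hence $\xi(\cdot,m)=0$.

**Step 2: Comparing two models.** Let $(\theta',f')$ have the same feedback. By (14), $B=B'$ and $K_B(H-H')=0$. Step 1 gives $H=H'$.

Put $s=\theta\lambda q$, $s'=\theta'\lambda'q'$ and $\delta=s-s'$. The first equation in (13) gives $K_a\delta=0$. The second then gives
$$\mathcal D\delta=\mathcal J\delta+(\lambda-\lambda')K_as,\qquad\delta(0)=0.$$
Since $K_as=-\tau^2K_BH+O(\tau^3)$, comparison of Taylor coefficients in $\tau$ yields
$$\delta=-\tfrac13(\lambda-\lambda')\tau^3K_BH+O(\tau^4).$$
Therefore
$$0=K_a\delta=\tfrac13(\lambda-\lambda')\tau^4K_BK_BH+O(\tau^5).$$
Applying Step 1 twice, we conclude that either $\theta=\theta'$ or $H=H'=0$.

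**Step 3: Proof of 1).** Suppose that $\theta\ne\theta'$. After exchanging the models if necessary, we may assume $\theta>0$. Since $H=0$, either $\theta=1$ or $\mathcal Ef=0$.

In the second case, $q$ solves the homogeneous form of the second equation in (13). Itô's formula along (4) gives $\sup|q(\tau)|\le C\int_0^\tau\sup|q(r)|\,dr$, so $q=0$. Then $V$ also solves (3) with altruism level one, and with the same feedback. In both cases $a$ is efficient, which is a contradiction. Hence $\theta=\theta'$.

If $\theta>0$, then $0<\theta<1$ because $a$ is not efficient. The equalities $H=H'$ and $B=B'$ give $\mathcal E(f-f')=0$ and $D_x(f-f')=0$. So $f-f'$ is a function of $m$ alone with zero derivative, and it is constant.

**Step 4: Proof of 2).** For an analytic function $G(m)$, let $G^\sharp(x,m)$ be the unique function with $D_xG^\sharp=D_mG$ and $\int G^\sharp dm=G$. Costs of this form appear in the study of efficient mean field games [19]. They satisfy $\mathcal EG^\sharp=0$.

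They are also analytic. Indeed, $G^\sharp=G+\Theta-\int\Theta\,dm$, where $\Theta(x,m)=\int_0^1D_mG(m,rx)\cdot x\,dr$ for $x\in[0,1]^d$. Separating the derivatives that involve $x$ from those that do not gives $S_n(\Theta)\le nS_n(G)+S_{n+1}(G)$.

Let $\mathcal W$, $\mathcal F$ and $P$ belong to a model with altruism level one and feedback $a$, so that $a=-P$. For every $\theta'$, we have $-D_x\mathcal W^\sharp-\theta'\mathcal E\mathcal W^\sharp=a$. By (15), the function $R=\mathcal D\mathcal W^\sharp-\frac12|a|^2$ satisfies
$$\int R\,dm=\mathcal F,\qquad D_xR=\mathcal DP-\mathcal J(P+a)=D_m\mathcal F.$$
Thus $R=\mathcal F^\sharp$, and $(\theta',\mathcal F^\sharp)$ is a model with feedback $a$. ∎

**Remark III.2.**

1. *Examples of nondegeneracy.* For $f=\int\varphi(x,y)m(dy)$ and uniform $m_*$,
$$K_BD\psi(x,m_*)=-D_x\int\big[\varphi(y,x)+\theta\varphi(x,y)\big]\Delta\psi(y)\,dy.$$
Suppose that $f$ is strictly Lasry–Lions monotone, that is, $\iint\varphi\,d\nu\,d\nu>0$ for all nonzero $\nu$ of mass zero. Testing against $D\psi$ shows that nondegeneracy holds for every $\theta$.

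2. *Consistency with finitely many agents.* Assume part 1 of Theorem 2 or Theorem 3. Let $(\theta_N,f_N)$ be models in the corresponding class, with $|f_N|_\rho+|V_N|_\rho$ bounded. Suppose their feedbacks fit the true $N$-agent feedback with uniform error $o(1)$. By (5), the true model is one such choice. By Arzelà–Ascoli and (5), every subsequence has a limit point that is a model with feedback $a$. Hence $\theta_N\to\theta$.

## IV. Learning Algorithm and Results

For the LQ costs of [1], the closed-loop equilibrium is explicit on every horizon, and one play of the game suffices for learning.

### A. Algorithm Setting

On $\mathbb R$, let $dX^i_t=(b_\alpha\alpha^i_t+b_xX^i_t)dt+\sigma dW^i_t$, with $b_\alpha\ne0$ and square-integrable initial states. Let $\bar X_t$ be the empirical mean. The objectives are the $J_i$ of (1), with
$$C_i=\tfrac12\,\mathbb E\int_0^T\big(c_\alpha(\alpha^i_t)^2+c_x(X^i_t)^2+c_\mu\bar X_t^2\big)dt,\qquad c_\alpha,c_x,c_\mu>0.$$
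Put $\chi=b_\alpha^2/c_\alpha$ and $\theta_N=\theta+\lambda/N$. Let $r$ solve the Riccati equation of [1],
$$-\dot r_t=2b_xr_t-2\chi r_t^2+c_x/2,\qquad r_T=0,$$
and let $\ell_t=b_x-2\chi r_t$.

**Proposition 4.** *For every $T>0$ and $N\ge2$, the equation*
$$-\dot e_t=2\ell_te_t-(2-\theta_N)e_t^2+\chi\theta_Nc_\mu,\qquad e_T=0, \tag{17}$$
*has a solution that is positive on $[0,T)$. The profile*
$$\alpha^i_t=-\frac{2b_\alpha}{c_\alpha}r_tX^i_t-\frac{e_t}{b_\alpha}\bar X_t \tag{18}$$
*is a Nash equilibrium among closed-loop strategies of at most linear growth.*

*Proof.* In backward time, the source in (17) is positive and the quadratic term is negative. This gives positivity and global existence.

Seek material costs-to-go of the form $v^i=r_tx_i^2+\frac12h_t\bar x^2+s_t$. The first-order condition is
$$\alpha^i=-\frac{b_\alpha}{c_\alpha}\partial_{x_i}\Big(\lambda v^i+\theta\sum_jv^j\Big)=-\frac{b_\alpha}{c_\alpha}(2r_tx_i+\theta_Nh_t\bar x).$$
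Substitute this into the Kolmogorov equation for $v^i$. The $x_i\bar x$ terms cancel, the $x_i^2$ terms give the equation for $r$, and the constants determine $s$. The $\bar x^2$ terms give
$$-\dot h=2\ell h-\chi\theta_N(2-\theta_N)h^2+c_\mu,$$
which is (17) for $e=\chi\theta_Nh$. By Itô's formula, a deviation $\beta$ raises $J_i$ by $\frac{c_\alpha}2\mathbb E\int_0^T|\beta_t-\alpha^i_t|^2dt$, with (18) evaluated along the deviated path. ∎

The MI-MFG of [1] leads to the equation $-\dot e=2\ell e-e^2+\chi\theta c_\mu$. In the closed-loop limit, the quadratic coefficient is $2-\theta$ instead of $1$. The algorithm estimates this coefficient.

### B. Inverse Learning Procedure

The regulator knows $b_x$, $b_\alpha$, $T$ and $N$. She records the states and actions in one play of (18), on the grid $\{\Delta t,2\Delta t,\dots,T-\Delta t\}$.

**Algorithm 1 (Altruism with unknown costs).**

1. At each grid time, regress $\alpha^i_t$ on $X^i_t$ across agents. Call the slope $k_t$ and the intercept $b_t$.
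2. Set $\ell_t=b_x+b_\alpha k_t$ and $e_t=-b_\alpha b_t/\bar X_t$.
3. Using left Riemann sums, compute
$$y_t=\frac{e_t-2\int_t^T\ell_se_s\,ds}{T-t},\qquad z_t=\frac{\int_t^Te_s^2\,ds}{T-t}.$$
4. Regress $y_t$ on $z_t$ over the grid, with an intercept. Call the slope $\hat\gamma$.
5. Return $\hat\theta=\dfrac{N(2+\hat\gamma)-1}{N-1}$.

**Theorem 4.** *For every $N\ge2$, $T>0$ and $\theta\in[0,1]$, almost surely $|\hat\theta-\theta|\le C\Delta t$ for all small $\Delta t$. The constant $C$ depends only on the parameters of the game.*

*Proof.* At each grid time, almost surely the states are not all equal and $\bar X_t\ne0$. Steps 1 and 2 therefore recover $\ell_t$ and $e_t$ exactly. With exact integrals, (17) gives
$$y_t=\chi\theta_Nc_\mu+(\theta_N-2)z_t.$$
The Riemann sums have error $O((T-t)\Delta t)$, so $y$ and $z$ are computed with uniform error $O(\Delta t)$.

The function $z$ is positive on $[0,T)$ and tends to zero at $T$. Its variance over the grid therefore has a positive limit. Hence $\hat\gamma=\theta_N-2+O(\Delta t)$, and the claim follows from $N\theta_N=(N-1)\theta+1$. ∎

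**Remark IV.1 (Bias of the MI-MFG estimator).** The formula of [1, Theorem 3] is exact for data generated by the MI-MFG. Apply it instead to the limit of (18), with $c_\alpha$ and $c_\mu$ known and nonzero initial mean. Let $\bar x_t$ be the limiting mean and $\varpi_t=\bar x_t\exp\int_0^t\ell_s\,ds$. The formula returns
$$\hat\theta_{\rm MI}=\frac{e_t\varpi_t}{\chi c_\mu\int_t^T\varpi_s\,ds}.$$
Since $\dot{\bar x}=(\ell-e)\bar x$, equation (17) with $\theta_N=\theta$ gives $\frac d{dt}(e\varpi)=(\lambda e^2-\chi\theta c_\mu)\varpi$. Therefore
$$\hat\theta_{\rm MI}=\theta-\frac{\lambda}{\chi c_\mu}\cdot\frac{\int_t^Te_s^2\varpi_s\,ds}{\int_t^T\varpi_s\,ds}<\theta\qquad\text{for }0<\theta<1.$$
Partial altruists hold back because others would offset their effort, and the MI-MFG formula attributes this restraint to selfishness.

## V. Conclusion and Future Work

Partially altruistic agents who observe one another have a mean field limit that differs from the MI-MFG. The difference separates altruism from costs, which the MI-MFG cannot do. With commons costs, altruism is identifiable exactly when behavior depends on the population. With general nondegenerate costs, it is identifiable exactly when behavior is not efficient.

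Several questions remain open. Outside the LQ case, existence for (3) is proved only under the condition of Proposition 2, and we do not describe the limit after analyticity is lost. Theorems 2 and 3 use time-independent costs and zero terminal cost, and they do not cover degenerate costs outside the commons class. Statistical rates for the nonparametric problem with noisy observations are also still to be found.
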